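# Learning with Wide Restricted Boltzmann Machines: The Effective Objective Is Exact up to $d^{4/3}$ Hidden Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Krzakala and Zdeborová showed that the likelihood of a Restricted Boltzmann Machine (RBM) with $d\to\infty$ visible units and a fixed number $k$ of hidden units reduces to an effective objective in which the visible units are Gaussian. We determine how large $k$ can be, for $\pm1$ units, no biases, and delocalized weights in their scaling. The two objectives agree uniformly only when $k=o(d^{1/4})$. Nevertheless, on data with finitely many spikes, their optimal population values agree for all $k=o(d^{4/3})$. The exponent $4/3$ is sharp. For a spike that lowers the variance, the effective objective predicts that nothing can be learned at any width. We compute the true optimum exactly at $k=\kappa d^{4/3}$: it is positive for every $\kappa>0$, and the fit becomes perfect as $\kappa\to\infty$. Thus a positive spike takes one hidden unit to learn, while a negative spike takes order $d^{4/3}$.

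## 1 Introduction

The main obstacle to analyzing an RBM is its partition function. Xu, Krzakala and Zdeborová [XKZ25] removed this obstacle when the number $k$ of hidden units is fixed and the dimension $d$ diverges. They replaced the partition function by a function of the Gram matrix of the weights. Their analysis of message passing, gradient descent and weak recovery on spiked data rests on the resulting effective objective. RBMs used in practice often have at least as many hidden units as visible ones, so it matters how far this description extends.

The effective objective is the likelihood of a mixture of Gaussians with identity covariance. Such a mixture can add variance in a direction but cannot remove it. Binary visible units have an extra resource. Since $|x|^2=d$ on the cube, rewarding every direction except $v$ is the same as penalizing $v$.

Using this resource requires normalized weights of total squared norm of order $d$, that is, $d/k$ per hidden unit. The quartic part of the activation then adds to the energy a noise of variance of order $k(d/k)^4$. This suggests a transition at $k\asymp d^{4/3}$. We prove that no choice of delocalized weights improves on the effective model earlier, and we solve the transition exactly.

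**Main results —**

i) For $k=o(d^{4/3})$, the best population likelihood of the RBM is the one predicted by the effective objective, and it is approached by RBMs of finite width (Theorem 1). Uniform equivalence of the two objectives already ends at $k\asymp d^{1/4}$ (Proposition 1).

ii) This range cannot be enlarged. For a negative spike and $k=\kappa d^{4/3}$, the effective optimum tends to zero, while the true optimum tends to an explicit positive function of $\kappa$ (Theorem 2).

iii) Arbitrary weights, biases and hidden priors do not rescue narrow RBMs. Even with all of them, a negative spike can be exploited only when the width is linear in $d$ (Theorem 3).

**Related works —** The closest work is [XKZ25, Theorem 1], which treats $k=\Theta(1)$. Solvable models with many hidden units or couplings have used random weights [BGST18] or Gaussian and spherical variables [DF20, TCMF26]. The higher-order interactions induced by random weights are studied in [dSR26]. Our upper bounds must instead hold for all admissible weights, including weights designed to cancel those interactions.

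Work on expressive power gives worst-case approximation errors [MRA11], exponential lower bounds for the inner-product distribution [MCPZ13], and comparisons with deeper machines [RD26]. Large weights allow compact representations of symmetric [MCPZ13] and pairwise [MR17] distributions. Our hard example is pairwise, symmetric up to signs, and at bounded divergence from the uniform law. We know of no earlier superlinear width bound for such a target, nor of an exact error curve at the critical width.

The asymmetry between positive and negative eigenvalues of an Ising interaction, and the freedom to shift its diagonal, are central to the sampling results of [KLR22]. Constructions with many weak hidden units appear in [GKK20]. Our proofs use the positivity of even power sums of inner products, as in Welch's bound [Wel74]. They also adapt the contraction criteria for normality and asymptotic independence of [dJ90, NP05, NR14].

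## 2 Settings

Let $u$ be the uniform law on $\{\pm1\}^d$. Expectations over $x$ and the norms $\|\cdot\|_p$ refer to $u$ unless indicated otherwise. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $|\cdot|_p$ for the $\ell_p$ norm.

We use the RBM of [XKZ25] with uniform $\pm1$ priors on both layers. As in Section 5 of that paper, there are no biases. For $W\in\mathbb R^{d\times k}$, let $w_a$ be the $a$-th column of $W/\sqrt d$, and set
$$f=\log\cosh,\qquad F(x)=\sum_{a=1}^k f(w_a\cdot x),\qquad p_W(x)=u(x)\,e^{F(x)}/Z .$$
With $\xi=\sum_a h_aw_a$ and $h$ uniform on $\{\pm1\}^k$, the true and effective partition functions are
$$Z=\mathbb E e^{F}=\mathbb E_h\, e^{\sum_i f(\xi_i)},\qquad \tilde Z=\mathbb E_h\, e^{|\xi|^2/2}.$$
Here $\log\tilde Z$ is the penalty $\eta_2(W^\top W/d)$ of [XKZ25]. Equivalently, $\tilde Z$ is the mean of $e^F$ under $\mathcal N(0,I_d)$.

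For a data distribution $q$, the expected objectives per sample are
$$L(W)=\mathbb E_qF-\log Z,\qquad \tilde L(W)=\mathbb E_qF-\log\tilde Z .$$
Thus $L(W)=\mathrm{KL}(q\|u)-\mathrm{KL}(q\|p_W)$ is the gain in test log-likelihood over the untrained model $W=0$.

**Assumption 1.** For a fixed $B>0$, the weights lie in
$$\mathcal W_B=\Big\{W\in\mathbb R^{d\times k}:\ \tfrac1d\textstyle\sum_iW_{ia}^{20}\le B^{20}\text{ for every }a\Big\}.$$

This expresses that the entries of $W$ are of order one, while allowing Gaussian tails. We have not optimized the exponent 20. Some delocalization is necessary even for $k=1$: if $w_1$ is a coordinate vector, then $\log Z=\log\cosh1$ but $\log\tilde Z=1/2$.

## 3 Uniform equivalence with the effective objective

The difference $L-\tilde L=\log(\tilde Z/Z)$ does not involve the data. The next statement therefore applies equally to the training objectives.

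**Proposition 1.** *For $W\in\mathcal W_B$ we have $0\le L(W)-\tilde L(W)\le B^4k^4/(12d)$. Moreover, $\max_{\mathcal W_B}(L-\tilde L)\to0$ if and only if $k=o(d^{1/4})$.*

The proof is in Appendix A. To go further, one has to use the fact that the weights fit the data.

## 4 Spiked data on the cube

**Assumption 2.** The data law is $q(x)\propto u(x)\,g(V^\top x)$. The matrix $V\in\mathbb R^{d\times r}$ has a fixed number of columns, entries $O(d^{-1/2})$, and $V^\top V\to I_r$. The fixed function $g$ is continuous and positive, satisfies $g(y)\le Ce^{C|y|}$, and has mean one under $\mathcal N(0,I_r)$.

The two basic examples have $r=1$, $v\in\{\pm d^{-1/2}\}^d$ and $y=v\cdot x$.

- **Positive spike:** $g(y)\propto\cosh(\lambda y)$. This is a teacher RBM with one hidden unit.
- **Negative spike:** $g(y)=\sqrt{1+\beta}\,e^{-\beta y^2/2}$, with $\beta>0$. Up to signs, this is the antiferromagnetic Curie–Weiss model. It describes data with a soft linear constraint.

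For the negative spike, symmetry and the central limit theorem give
$$\mathbb E_q\,xx^\top=I-\delta_d\,(vv^\top-I/d),\qquad \delta_d\to\delta:=\frac{\beta}{1+\beta}.\tag{1}$$
Negative spikes are not hard for spectral methods. In the Gaussian spiked covariance model, spikes of either sign produce an outlier once their size exceeds $\sqrt{d/n}$, where $n$ is the number of samples [BS06].

## 5 Main theorems

**Below the critical width —** Define the dimension-free effective optimum
$$L^*(g)=\sup_{H}\Big\{\mathbb E\big[g(G_1,\dots,G_r)H(G)\big]-\log\mathbb Ee^{H(G)}\Big\}.$$
The supremum runs over all $m\ge r$ and all finite sums $H(z)=\sum_af(\omega_a\cdot z)$ on $\mathbb R^m$, with $G\sim\mathcal N(0,I_m)$.

**Theorem 1.** *Under Assumption 2, let $k\to\infty$ with $k=o(d^{4/3})$. Then*
$$\lim_{B\to\infty}\limsup_{d\to\infty}\max_{\mathcal W_B}L\;=\;\lim_{B\to\infty}\liminf_{d\to\infty}\max_{\mathcal W_B}\tilde L\;=\;L^*(g).$$

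Since $L\ge\tilde L$, maximizers of the effective objective are, in this limit, optimal for the true likelihood. This holds even when the hidden layer is much larger than the visible layer. Theorem 1 is proved in Appendix C.

**At the critical width —** The next theorem shows that the exponent is sharp.

**Theorem 2.** *Let $q$ be the negative spike and fix any $B>0$. For every sequence $k$, $\max_{\mathcal W_B}\tilde L\to0$. If $k/d^{4/3}\to\kappa\in[0,\infty]$, then*
$$\lim_{d\to\infty}\max_{\mathcal W_B}L=\max_{0\le b\le\beta}\left\{\frac12\log(1+b)-\frac{b}{2(1+\beta)}-\frac{b^4}{12\kappa^3}\right\}.\tag{2}$$
*For $\kappa=0$ the right side means $0$. For $\kappa=\infty$ the last term is dropped.*

The first two terms are the gain from fitting a negative spike of strength $b$. The third is the cost of the quartic noise. The limit behaves as $\frac14(3\delta/2)^{4/3}\kappa$ when $\kappa\to0$. When $\kappa\to\infty$, the limiting error $\min_W\mathrm{KL}(q\|p_W)$ behaves as $\beta^4/(12\kappa^3)$. In particular,
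$$\min_{\mathcal W_B}\mathrm{KL}(q\|p_W)\to0\quad\Longleftrightarrow\quad k/d^{4/3}\to\infty .$$
The upper bound in (2) limits every training algorithm with output in $\mathcal W_B$, at every sample size, even if $v$ is known. Theorem 2 is proved in Appendix D.

**Unrestricted RBMs —** Localized weights reduce the required width, but only to order $d$.

**Theorem 3.** *Let $q$ be the negative spike. Let $p$ range over the visible laws of all RBMs with $\pm1$ visible units and $k$ hidden units, with arbitrary weights, biases and hidden prior on $\mathbb R^k$. Then $\sup_p\mathbb E_q\log(p/u)\to0$ if and only if $k=o(d)$.*

The proof is in Appendix E.

Theorems 1–3 concern population likelihood. They do not describe training dynamics, or the empirical optimum with $n\asymp d$ samples and growing $k$. The exponent $4/3$ is proved for RBMs without biases, and hidden biases may lower it.

## References

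[BGST18] A. Barra, G. Genovese, P. Sollich, D. Tantari. Phase diagram of restricted Boltzmann machines and generalized Hopfield networks with arbitrary priors. *Phys. Rev. E* 97, 2018.

[BS06] J. Baik, J. Silverstein. Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.* 97, 2006.

[DF20] A. Decelle, C. Furtlehner. Gaussian-spherical restricted Boltzmann machines. *J. Phys. A* 53, 2020.

[dJ90] P. de Jong. A central limit theorem for generalized multilinear forms. *J. Multivariate Anal.* 34, 1990.

[dSR26] G. di Sarra, Y. Roudi. Activation functions, statistics and learning of higher-order interactions in restricted Boltzmann machines. arXiv:2605.19178.

[GKK20] S. Goel, A. Klivans, F. Koehler. From Boltzmann machines to neural networks and back again. arXiv:2007.12815.

[KLR22] F. Koehler, H. Lee, A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. arXiv:2202.08907.

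[MCPZ13] J. Martens, A. Chattopadhyay, T. Pitassi, R. Zemel. On the representational efficiency of restricted Boltzmann machines. *NIPS*, 2013.

[MM15] G. Montúfar, J. Morton. When does a mixture of products contain a product of mixtures? *SIAM J. Discrete Math.* 29, 2015.

[MR17] G. Montúfar, J. Rauh. Hierarchical models as marginals of hierarchical models. *Int. J. Approx. Reason.* 88, 2017.

[MRA11] G. Montúfar, J. Rauh, N. Ay. Expressive power and approximation errors of restricted Boltzmann machines. *NIPS*, 2011.

[NP05] D. Nualart, G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33, 2005.

[NR14] I. Nourdin, J. Rosiński. Asymptotic independence of multiple Wiener–Itô integrals and the resulting limit laws. *Ann. Probab.* 42, 2014.

[OD14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[RD26] T. Reinhart, G. De les Coves. Going deep, reaching further: What can Boltzmann machines efficiently represent? arXiv:2610.39731.

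[Tal95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.

[TCMF26] T. Tulinski, S. Cocco, R. Monasson, J. Fernandez-de-Cossio-Diaz. Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models. arXiv:2605.09031.

[Wel74] L. Welch. Lower bounds on the maximum cross correlation of signals. *IEEE Trans. Inf. Theory* 20, 1974.

[XKZ25] Y. Xu, F. Krzakala, L. Zdeborová. Learning with restricted Boltzmann machines: Asymptotics of AMP and GD in high dimensions. arXiv:2505.18046.

## A Proof of Proposition 1

Put $\varepsilon=d^{-9/20}$. Assumption 1 gives
$$s_a:=|w_a|^2\le B^2,\qquad |w_a|_4^4\le B^4/d,\qquad |w_a|_\infty\le B\varepsilon.\tag{3}$$
The function $\psi(t)=t^2/2-f(t)$ is convex and satisfies $0\le\psi(t)\le t^4/12$. The ratio $Z/\tilde Z$ is the mean of $\exp(-\sum_i\psi(\xi_i))$ under the law of $h$ tilted by $e^{|\xi|^2/2}$. Since $|\xi|_4\le kBd^{-1/4}$, the stated bounds follow.

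Conversely, suppose $k\ge cd^{1/4}$ along a subsequence, and take all $W_{ia}=B$. Under the tilted law, the event $|\sum_ah_a|<k/2$ has probability at most $2^ke^{-3B^2k^2/8}\to0$. Hence
$$Z/\tilde Z\le \exp\big(-d\,\psi(Bk/(2\sqrt d))\big)+o(1),$$
which stays bounded away from one. ∎

## B Structure of an RBM that fits the data

Throughout this appendix, $k=O(d^{4/3})$, $W\in\mathcal W_B$, and $d$ is large. Constants do not depend on $d$ or $W$. Note that $\varepsilon^2\sqrt k\to0$.

Write $H=\sum_I\hat H(I)x_I$ for the Walsh expansion, where $x_I=\prod_{i\in I}x_i$, and $H_n$ for its part of degree $n$. Let $D_iH=\frac12(H|_{x_i=1}-H|_{x_i=-1})$ and $D_I=\prod_{i\in I}D_i$, so that $\hat H(I)=\mathbb ED_IH$. We use three standard facts [OD14].

- *Hypercontractivity:* $\|P\|_4\le3^{n/2}\|P\|_2$ when $\deg P\le n$.
- *Poincaré inequality:* $\operatorname{Var}H\le\sum_i\|D_iH\|_2^2$.
- *Lindeberg replacement:* making $x$ standard Gaussian changes $\mathbb E\chi(\ell_1\cdot x,\dots,\ell_m\cdot x)$ by at most $C_m\sup|\nabla^4\chi|\sum_j|\ell_j|_4^4$.

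### B.1 Interactions of order four and six

For $|I|=n$, $D_IF$ is the average of $\partial_IF$ when the coordinates in $I$ are uniform on $[-1,1]$. All derivatives of $f$ are bounded. With $w_{a,I}=\prod_{i\in I}w_{ai}$, Taylor's formula gives
$$D_IF(x)=\sum_aw_{a,I}\Big[f^{(n)}(w_a\cdot x)-f^{(n+1)}(w_a\cdot x)\sum_{i\in I}w_{ai}x_i+O\Big(\sum_{i\in I}w_{ai}^2\Big)\Big].\tag{4}$$
We have $\mathbb E[x_if^{(n+1)}(w_a\cdot x)]=O(|w_{ai}|)$. Taking expectations and using Lindeberg replacement,
$$\hat F(I)=\sum_aw_{a,I}\,[c_n(s_a)+O(\varepsilon^2)],\qquad c_n(s):=\mathbb Ef^{(n)}(\sqrt s\,G_0),\tag{5}$$
where $G_0\sim\mathcal N(0,1)$.

The Fourier representation $f''(t)=\int_{\mathbb R}\cos(\omega t)\frac{\omega}{2\sinh(\pi\omega/2)}d\omega$ shows that, for even $n\ge2$,
$$c_n(s)=(-1)^{n/2-1}\int_{\mathbb R}\frac{\omega^{n-1}e^{-s\omega^2/2}}{2\sinh(\pi\omega/2)}\,d\omega .$$
So $c_n$ has constant sign and is bounded away from zero on $[0,B^2]$. Also $c_4(0)=f^{(4)}(0)=-2$.

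For even $n$, define
$$S_n=\sum_{a,b}\langle w_a,w_b\rangle^n\ \ge\ \sum_as_a^n,\qquad J_n=\sum_ac_n(s_a)\,w_a^{\otimes n},\qquad \pi_{ab}=\sum_iw_{ai}^2w_{bi}^2 .$$
The sign property gives $|J_n|^2\ge cS_n$, and (3) gives $\pi_{ab}\le C\varepsilon^2\min(s_a,s_b)$.

For a tensor $J$, let $J^\circ$ be $J$ with all entries having a repeated index set to zero. Let $\hat F_n$ be the symmetric tensor with entries $\hat F(I)$ at distinct indices and zero elsewhere, so that $|\hat F_n|^2=n!\|F_n\|_2^2$. Then
$$|\hat F_n-J_n^\circ|\le C\varepsilon^2\sum_as_a^{n/2},\qquad |J_n-J_n^\circ|^2\le C\sum_{a,b}\pi_{ab}\langle w_a,w_b\rangle^{n-2}.\tag{6}$$
The first bound follows from (5). The second follows by summing the squares of the entries in which a given pair of indices coincide.

Given a set $\mathcal J$ of coordinates, a prime denotes restriction to $\mathcal J$. Thus $w_a'$ is $w_a$ with the other coordinates set to zero, and $s_a',S_n',\pi_{ab}'$ are formed from these vectors. The tensors $\hat F_n',J_n'$ are the restrictions of $\hat F_n,J_n$. The bounds (6) also hold with primes throughout.

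**Lemma 1.**

(a) *For $n\in\{4,6\}$, $S_n\le C\|F_n\|_2^2+C\varepsilon^{2n}k^3$.*

(b) *For any set $\mathcal A$ of units and any $\mathcal J$, the part of degree at least six of $\mathbb E[\sum_{a\in\mathcal A}f(w_a\cdot x)\mid x_{\mathcal J}]$ has squared norm at most $C\sum_{a,b\in\mathcal A}\langle w_a',w_b'\rangle^6$.*

*Proof.* (a) The first error in (6) is at most $C\varepsilon^2\sqrt{kS_n}=o(\sqrt{S_n})$. By Hölder's inequality, the second is at most
$$C\varepsilon^2\Big(\sum_as_a^{n/4}\Big)^{4/n}S_n^{1-2/n}\le C\varepsilon^2k^{3/n}S_n^{1-1/n}.$$
Hence $S_n\le C\|F_n\|_2^2+C\varepsilon^2k^{3/n}S_n^{1-1/n}$, which implies (a).

(b) Discard the units outside $\mathcal A$. By Parseval's identity, it suffices to bound $\sum_{I\subset\mathcal J,|I|=6}(D_IF(x))^2$ for every $x$. We treat the three terms of (4) in turn.

The first term is a restriction of $\sum_af^{(6)}(w_a\cdot x)(w_a')^{\otimes6}$, whose squared norm is at most $CS_6'$. The second is a sum of six tensors, each of squared norm at most
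$$C\sum_{a,b}\pi'_{ab}|\langle w_a',w_b'\rangle|^5\le C\varepsilon^2\Big(\sum_a (s_a')^3\Big)^{1/3}(S_6')^{5/6}\le C\varepsilon^2k^{1/6}S_6'.$$
The third has norm at most $C\varepsilon^2\sum_a(s_a')^3\le C\varepsilon^2\sqrt{kS_6'}$. ∎

**Lemma 2.** *If $L(W)\ge0$, then $\|F-\mathbb EF\|_2\le C$, $S_6\le C$ and $S_4\le Cd^{2/5}$.*

*Proof.* Let $H=F-\log Z$. Since $\mathbb Ee^H=1$, we have $\|H_+\|_2^2\le2$. The density $q/u$ is bounded in $L^2$, and $\mathbb E_qH\ge0$, so $\mathbb E_q|H|\le C$. Positivity of $g$ then gives $\mathbb E[|H|;\,|V^\top x|\le M]\le C_M$ for every $M$.

Let $P$ be the part of $H$ of degree at most six. As $\varepsilon^{12}k^3\to0$, Lemma 1 gives $\|H\|_2\le C\|P\|_2+C$. The event where $|V^\top x|>M$ or $|P|>M\|P\|_2$ has probability at most $C/M^2$. Splitting on this event and using hypercontractivity,
$$\|P\|_2^2=\mathbb E[HP]\le MC_M\|P\|_2+CM^{-1/2}\|H\|_2\|P\|_2 .$$
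A large fixed $M$ gives $\|P\|_2\le C$, hence $\|H\|_2\le C$. The bounds on $S_6$ and $S_4$ follow from Lemma 1(a). ∎

### B.2 Curvature of the energy

Assume $L(W)\ge0$ from now on. Maximizers satisfy this because $L(0)=0$. Set
$$A=\sum_aw_aw_a^\top,\qquad\mathcal J_0=\{i:A_{ii}\le d^{1/5}\},\qquad \Delta_\zeta=\sum_{i\ne j}\zeta_i\zeta_jD_iD_j .$$
By Lemma 2, $\operatorname{tr}A\le k^{3/4}S_4^{1/4}\le Cd^{11/10}$. So $\mathcal J_0$ omits $o(d)$ coordinates. Fix any $\mathcal J\subset\mathcal J_0$ that omits $o(d)$ coordinates. By (3) and Cauchy–Schwarz, $\max_a|w_a-w_a'|\to0$.

**Lemma 3.** *We have $\|A'\|_{\rm op}\le Cd^{1/5}$, $S_4'\le C$, and*
$$\sum_{a,b}\pi_{ab}'\langle w_a',w_b'\rangle^2\to0,\qquad|\hat F_4'-J_4'|\to0.\tag{7}$$
*If $\zeta$ is supported on $\mathcal J$, with $|\zeta|=O(1)$ and $|\zeta|_\infty=O(\varepsilon)$, then uniformly in $x$,*
$$\Delta_\zeta F(x)=\sum_af''(w_a\cdot x)\Big[(\zeta\cdot w_a)^2-\sum_i\zeta_i^2w_{ai}^2\Big]+o(1).\tag{8}$$

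*Proof.* By (6) with $n=2$, $|J_2^\circ|\le C+C\varepsilon^2\operatorname{tr}A\le Cd^{1/5}$. Since $cA\preceq J_2$ and $(J_2)_{ii}\le A_{ii}$, the bound on $A'$ follows. Consequently,
$$\sum_{a,b}\pi_{ab}'\langle w_a',w_b'\rangle^2\le C\varepsilon^2\sum_as_a'\langle w_a',A'w_a'\rangle\le C\varepsilon^2d^{1/5}\sqrt{kS_4'}\le Cd^{-1/30}\sqrt{S_4'}.$$
The primed form of (6) now gives $c\sqrt{S_4'}\le C+o(\sqrt{S_4'})+o((S_4')^{1/4})$. This proves $S_4'\le C$ and then (7). Hölder's inequality also yields
$$\sum_a(s_a')^p\le Ck^{1-p/4}\qquad(1\le p\le4).\tag{9}$$

Finally, multiply (4) for $I=\{i,j\}$ by $\zeta_i\zeta_j$ and sum over $i\neq j$. The first term gives the sum in (8). The other two are bounded by
$$C\varepsilon\sum_a|\zeta\cdot w_a|\,s_a'+C\varepsilon^2\sum_a(s_a')^{3/2}\le C\varepsilon\, d^{1/10}d^{1/3}+C\varepsilon^2d^{5/6}=O(d^{-1/60}).$$
Here we used Cauchy–Schwarz, $\sum_a(\zeta\cdot w_a)^2=\langle\zeta,A'\zeta\rangle$, and (9). ∎

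Let $R=\mathbb E[F\mid x_{\mathcal J}]-\mathbb EF$. It is bounded in $L^2$ by Lemma 2.

**Lemma 4.** *Fix $m\ge r$. Let $\zeta_1,\dots,\zeta_m$ be orthonormal vectors supported on $\mathcal J$, with $|\zeta_l|_\infty=O(\varepsilon)$. Suppose the first $r$ of them differ from the columns of $V$ by $o(1)$ in norm. Put $z=(\zeta_l\cdot x)_{l\le m}$.*

*Along a subsequence, $(z,R)$ converges in law to some $(G,R_\infty)$ with $G\sim\mathcal N(0,I_m)$. The function $\Phi(G)=\mathbb E[R_\infty\mid G]$ is even and square integrable. Writing $g$ for $g(G_1,\dots,G_r)$,*
$$\limsup L(W)\le\mathbb E[g\Phi]-\log\mathbb Ee^{R_\infty}\le\mathbb E[g\Phi]-\log\mathbb Ee^{\Phi}.\tag{10}$$
*If $\varphi$ is the density of $G$, $\chi\in C_c^\infty(\mathbb R^m)$, $\theta\in\mathbb R^m$ and $\zeta=\sum_l\theta_l\zeta_l$, then*
$$\mathbb E[\chi(z)\Delta_\zeta F]\to\int\Phi\;\partial_\theta^2(\chi\varphi).\tag{11}$$

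*Proof.* Convergence follows from tightness and the central limit theorem. Evenness follows from that of $F$.

By Assumption 2 and the sub-Gaussian tails of linear forms, $q/u-g(z_1,\dots,z_r)\to0$ in $L^2$. Hence $\mathbb E_qF-\mathbb EF\to\mathbb E[g\Phi]$, by uniform integrability. Jensen's inequality gives $\log Z-\mathbb EF\ge\log\mathbb Ee^R$. Fatou's lemma and conditional Jensen give (10).

The adjoint of $D_i$ is $x_i-D_i$. The left side of (11) is therefore the expectation of $R$ times
$$\sum_{i\ne j}\zeta_i\zeta_j\,(x_ix_j-2x_iD_j+D_iD_j)\,\chi(z).$$
Changing one coordinate moves $z$ by $O(\varepsilon)$. By Taylor's formula and orthonormality, this expression equals
$$\big((\theta\cdot z)^2-|\theta|^2\big)\chi-2(\theta\cdot z)\,\partial_\theta\chi+\partial_\theta^2\chi+O\big(\varepsilon(1+|z|)\big).$$
The main term is $\partial_\theta^2(\chi\varphi)/\varphi$, which proves (11). ∎

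## C Proof of Theorem 1

For the lower bound, fix an $H$ in the definition of $L^*$. Complete $V$ to $m$ asymptotically orthonormal columns with entries $O(d^{-1/2})$, for instance using random signs. Let $w_a$ be the combination of these columns with coefficients $\omega_a$, and set all other units to zero. These weights lie in $\mathcal W_B$ for some $B$. By the central limit theorem and continuity of $\tilde Z$ in the Gram matrix, $\tilde L$ converges to the value of $H$.

Since $\tilde L\le L$, it remains to prove $\limsup L(W)\le L^*$ for maximizers $W\in\mathcal W_B$. We work along a subsequence realizing the limsup and refine it freely.

**Step 1: a finite-dimensional projection.** By (9),
$$t_d:=\frac1d\sum_{i\in\mathcal J_0}A_{ii}\le Ck^{3/4}/d\to0 .$$
Take $\mathcal J=\{i\in\mathcal J_0:A_{ii}\le\sqrt{t_d}\}$, which omits $o(d)$ coordinates. The negative terms in (8) then sum to $o(1)$.

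Order the units by decreasing $s_a$, and assume $s_a\to\bar s_a$ for each fixed $a$. Fix $N$. Apply Gram–Schmidt to the restricted columns of $V$ followed by $w_1',\dots,w_N'$, skipping any vector whose residual tends to zero. Along a subsequence, this gives $m\le r+N$ vectors as in Lemma 4. Set
$$\omega_a=(\zeta_l\cdot w_a)_{l\le m},\qquad\nu_a=s_a-|\omega_a|^2,\qquad M_d=\sum_{a\le k}\omega_a\omega_a^\top,\qquad\eta=\bar s_{N+1}+1/N .$$
For large $d$, all $\nu_a\le\eta$.

Taking expectations in (8) gives $cM_d\preceq(\langle\zeta_l,\hat F_2\zeta_{l'}\rangle)_{l,l'}+o(1)I_m$. Thus $\limsup|M_d|\le C$, with $C$ independent of $N$. Since $|M_d|^2\ge\sum_{a\le N}|\omega_a|^4\to\sum_{a\le N}\bar s_a^2$, the decreasing sequence $\bar s_a$ is square summable. Therefore
$$\eta\sqrt m\to0\quad\text{as }N\to\infty.\tag{12}$$

**Step 2: identification of $\Phi$.** Define
$$\Phi_d(z)=\sum_a\mathbb E\big[f(\omega_a\cdot z+\sqrt{\nu_a}\,G_0)-f(\sqrt{\nu_a}\,G_0)\big].$$
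Lindeberg replacement applies to $\mathbb E[\chi(z)f''(w_a\cdot x)]$ uniformly in $a$, and $\sum_a(\theta\cdot\omega_a)^2$ is bounded. So (8) and (11) show that $\nabla^2\Phi_d\to\nabla^2\Phi$ as distributions.

Each $\Phi_d$ is even, vanishes at zero, and satisfies $0\preceq\nabla^2\Phi_d\preceq M_d$. After adding a constant to $\Phi$, it follows that $\Phi_d\to\Phi$ locally uniformly. This constant does not change the last expression in (10).

**Step 3: comparison with an effective RBM.** We use the identity
$$f(t+t')+f(t-t')-2f(t')=\log\big(1+\sinh^2t\,\operatorname{sech}^2t'\big).$$
Its right side lies between $2f(t\operatorname{sech}t')$ and $2f(t)$. Take $N$ large enough that $\rho=1-\eta>0$. Since $\mathbb E\operatorname{sech}(\sqrt{\nu_a}G_0)\ge\rho$, Jensen's inequality gives
$$\sum_af(\rho\,\omega_a\cdot z)\le\Phi_d(z)\le\sum_af(\omega_a\cdot z).$$
The function $H_d(z)=\sum_af(\rho^2\omega_a\cdot z)$ is admissible in the definition of $L^*$. It satisfies
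$$H_d(z)\le\Phi_d(\rho z),\qquad0\le\Phi_d(z)-H_d(z)\le2\eta\,\langle z,M_dz\rangle .$$
As $\operatorname{tr}M_d\le\sqrt m\,|M_d|$, we obtain $\liminf\mathbb E[gH_d]\ge\mathbb E[g\Phi]-C\eta\sqrt m$.

It remains to control the tails of $e^{H_d}$. By (10), $\mathbb Ee^\Phi<\infty$. Convexity and the Gibbs variational inequality give
$$\Phi(z)\le\mathbb E\Phi(z+G)\le\log\mathbb Ee^\Phi+|z|^2/2 .$$
Hence $H_d(z)\le\rho|z|^2/2$ on a sufficiently large fixed sphere, for all large $d$. This bound extends outside the sphere because $f(t)/t^2$ decreases in $|t|$. The reverse Fatou lemma now gives $\limsup\mathbb Ee^{H_d}\le\mathbb Ee^\Phi$.

Together with (10), this proves $\limsup L(W)\le L^*+C\eta\sqrt m$. Let $N\to\infty$ and use (12). ∎

## D Proof of Theorem 2

Write $\Gamma(b)=\frac12\log(1+b)-\frac b{2(1+\beta)}$. Then $\mathrm{KL}(q\|u)\to\Gamma(\beta)$. The optimum is monotone in $k$ and at most $\mathrm{KL}(q\|u)$. So it suffices to prove (2) for $\kappa<\infty$.

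### D.1 The effective optimum

The function $t\mapsto f(\sqrt t)$ is increasing and concave, and it is at most $t/2-ct^2$ on $[0,2B^2]$. By (1),
$$\mathbb E_qf(w_a\cdot x)\le s_a/2+Cs_a/d-cs_a^2 .$$
Also $\log\tilde Z=\frac12\sum_as_a+\log\mathbb E_he^Y$, where $Y=\sum_{a<b}\langle w_a,w_b\rangle h_ah_b$.

Let $\sigma$ be the standard deviation of $Y$. Since $Y$ is centered, hypercontractivity gives $\mathbb EY_+\ge c\sigma$, and Paley–Zygmund gives $\mathbb P(Y\ge c\sigma)\ge c$. Thus $\mathbb Ee^Y\ge1+c(e^{c\sigma}-1-c\sigma)$, so $\log\mathbb Ee^Y\ge c\min(\sigma^2,\sigma)$.

Finally, $\sum_as_a\le\sqrt d\,|A|$ and $|A|^2=\sum_as_a^2+2\sigma^2$. For every $k$ and all large $d$, therefore,
$$\tilde L\le\frac C{\sqrt d}\Big[\Big(\sum_as_a^2\Big)^{1/2}+\sigma\Big]-c\sum_as_a^2-c\min(\sigma^2,\sigma)\le\frac Cd .$$
Since $\tilde L(0)=0$, the effective optimum tends to zero.

### D.2 Upper bound

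Let $W$ be a maximizer and take $\mathcal J=\mathcal J_0$. Apply Lemma 4 with $m=1$ and $\zeta_1=v'/|v'|$. By (9), we may assume
$$\frac1d\sum_as_a'\to t\le C\kappa^{3/4}.$$
We show that $t$ limits the gain and also forces a cost.

**Step 1: the gain.** Since $0\le f''\le1$, (8) gives $\Delta_{\zeta_1}F\ge-t-o(1)$. By (11), $\Phi(y)+ty^2/2$ is convex.

Let $\mathbb E_b$ denote expectation under $\mathcal N(0,1/(1+b))$. If $t\le\beta$, convexity gives
$$\mathbb E_\beta\Phi-\mathbb E_t\Phi\le\frac t2\Big(\frac1{1+t}-\frac1{1+\beta}\Big).$$
The Gibbs variational inequality gives
$$\mathbb E_t\Phi-\log\mathbb E_0e^\Phi\le\frac12\log(1+t)-\frac t{2(1+t)}.$$
The two bounds add up to $\Gamma(t)$. If $t>\beta$, use the second inequality with $\beta$ in place of $t$. In both cases,
$$\mathbb E[g\Phi]-\log\mathbb Ee^\Phi\le\Gamma(\min(t,\beta)).\tag{13}$$
This completes the upper bound if $t=0$, and in particular if $\kappa=0$. Assume $t>0$.

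**Step 2: the quartic noise.** Define
$$\mathcal S=\{a:s_a\le d^{-0.22}\},\qquad\Theta=\sum_{a\in\mathcal S}(w_a')^{\otimes4},\qquad T=\sum_{|I|=4}\Theta_I\,x_I .$$
Since $S_4\le Cd^{2/5}$, at most $Cd^{1.28}$ units lie outside $\mathcal S$. By Hölder's inequality and $S_4'\le C$, they contribute at most $Cd^{0.96}$ to $\sum_as_a'$. Thus
$$C\ge|\Theta|^2\ge\sum_{a\in\mathcal S}(s_a')^4\ge k^{-3}\Big(\sum_{a\in\mathcal S}s_a'\Big)^4\to t^4/\kappa^3 .$$
By (7), $|\Theta-\Theta^\circ|\to0$. We may therefore assume
$$\mathbb ET^2=|\Theta^\circ|^2/24\to\sigma^2\ge t^4/(24\kappa^3).$$
Using (7) again, together with $c_4<0$ and $c_4(0)=-2$,
$$24\,\mathbb E[RT]=\sum_{a\le k}\sum_{b\in\mathcal S}c_4(s_a)\langle w_a',w_b'\rangle^4+o(1)\le-2|\Theta|^2+o(1).$$
Hence, along a subsequence, $\gamma_d:=\mathbb E[RT]/\mathbb ET^2\to\gamma\le-2$.

**Lemma 5.** *Let $P_1,\dots,P_\ell$ be a fixed number of homogeneous multilinear polynomials, of degrees between one and four and bounded in $L^2$. Suppose $\mathbb E[TP_l]\to0$ for each $l$. Then in every joint subsequential limit, $T$ is $\mathcal N(0,\sigma^2)$ and independent of $(P_1,\dots,P_\ell)$.*

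*Proof.* Let $U_j$ be the matrix with columns $(w_a')^{\otimes j}$, $a\in\mathcal S$. Its Gram matrix is the $j$-th entrywise power of that of $U_1$. Schur's bound for entrywise products of positive semidefinite matrices gives $\|U_j\|_{\rm op}^2\le\|A'\|_{\rm op}\,d^{-0.22(j-1)}$.

For $j=1,2,3$, the flattening of $\Theta$ into a $d^j\times d^{4-j}$ matrix is $U_jU_{4-j}^\top$. Its operator norm is $O(d^{-0.02})$. The flattenings of $\Theta^\circ$ thus have operator norm $o(1)$. In particular, $\max_i\|D_iT\|_2\to0$.

For a homogeneous $P$ of degree at most four,
$$\sum_iD_iT\,D_iP=\sum_{I,I'}|I\cap I'|\,\hat T(I)\hat P(I')\,x_{I\triangle I'} .$$
Consider the terms with $|I\cap I'|=j\in\{1,2,3\}$. Each resulting Walsh coefficient is a bounded sum of entries of the product of the flattenings of $\Theta^\circ$ and $\hat P$ over $j$ shared indices. These terms therefore have $L^2$ norm $o(\|P\|_2)$. The terms with $j=4$ sum to the constant $4\mathbb E[TP]$.

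Let $X=\lambda T+\sum_l\mu_lP_l$ and $\phi(\lambda)=\mathbb Ee^{\mathrm iX}$. By Parseval's identity,
$$\phi'(\lambda)=\frac{\mathrm i}4\sum_i\mathbb E[D_iT\,D_ie^{\mathrm iX}].$$
We have $D_ie^{\mathrm iX}=\mathrm ie^{\mathrm iX}D_iX+O((D_iX)^2)$. By hypercontractivity, the total error is at most $C\max_i\|D_iT\|_2\sum_i\|D_iX\|_2^2\to0$. Thus $\phi'(\lambda)=-\lambda\sigma^2\phi(\lambda)+o(1)$, locally uniformly in $\lambda$. Integrating gives $\phi(\lambda)=e^{-\lambda^2\sigma^2/2}\phi(0)+o(1)$. ∎

**Step 3: the other units cannot compensate for this noise.** Fix $\eta>0$. Split $R=R^>+R^\le$ into the centered contributions of the units with $s_a>\eta$ and with $s_a\le\eta$.

There are at most $S_6/\eta^6$ units of the first kind. Up to a constant and an $o(1)$ error in $L^2$, $R^>$ equals $\sum_{s_a>\eta}f(w_a'\cdot x)$. Lemma 5 for these linear forms, with uniform integrability, gives $\mathbb E[TR^>]\to0$.

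The function $R^\le$ is even. By Lemma 1(b),
$$\|R^\le-R^\le_2-R^\le_4\|_2^2\le C\eta^2S_4'\le C\eta^2 .$$
Apply Lemma 5 to $z$, the linear forms above, $R_2^\le$ and $R_4^\le-\gamma_dT$. Letting $\eta\to0$, we find that $T$ is asymptotically independent of $(z,R-\gamma_dT)$.

Hence $R_\infty=R^\circ+\gamma T_\infty$, where $T_\infty\sim\mathcal N(0,\sigma^2)$ is independent of $(G,R^\circ)$. Since $\mathbb E[R^\circ\mid G]=\Phi(G)$,
$$\log\mathbb Ee^{R_\infty}\ge\frac{\gamma^2\sigma^2}2+\log\mathbb Ee^\Phi\ge\frac{t^4}{12\kappa^3}+\log\mathbb Ee^\Phi .$$
Combining this with (10) and (13) gives
$$\limsup L(W)\le\Gamma(\min(t,\beta))-\frac{t^4}{12\kappa^3},$$
which is at most the right side of (2).

### D.3 Lower bound

For $\kappa=0$, take $W=0$. Otherwise fix $b\in(0,\beta]$, and let $N=\lfloor k/d\rfloor$ and $s=b/N$.

Take an orthonormal basis $(e_a)_{a\le d}$ with entries bounded by $\sqrt{2/d}$, such as the discrete cosine basis. Let $\tau^1,\dots,\tau^N$ be independent uniform sign vectors, and write $\odot$ for the entrywise product. Use the $Nd$ units
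$$w_{a,l}=\sqrt s\,(I-vv^\top)(\tau^l\odot e_a),$$
and set the others to zero. The entries of $W$ are at most $3\sqrt s\to0$ in absolute value, so $W\in\mathcal W_B$ for large $d$.

Put $y=v\cdot x$ and $\bar x=x-yv$. Since $\sum_{a,l}w_{a,l}w_{a,l}^\top=b(I-vv^\top)$,
$$F(x)=\frac b2(d-y^2)-\sum_{l=1}^N\Psi_x(\tau^l),\qquad\Psi_x(\tau)=\sum_a\psi(\sqrt s\,X_a),\qquad X_a=\sum_ie_{ai}\bar x_i\tau_i .$$
For fixed $x$, the $N$ terms are independent. We estimate their mean, variance and exponential moment.

Let $\nu_a=\sum_ie_{ai}^2\bar x_i^2$. We have $|\bar x_i|\le2$ and $|\bar x_i^2-1|\le3|y|/\sqrt d$, and
$$\sum_a(\nu_a-1)=-y^2,\qquad\sum_a(\nu_a-1)^2\le9y^2.\tag{14}$$

**Mean.** Let $\Lambda(\nu)=\mathbb E\psi(\sqrt{s\nu}\,G_0)$. Lindeberg replacement gives $\mathbb E_\tau\psi(\sqrt sX_a)=\Lambda(\nu_a)+O(s^2/d)$. On $[0,4]$, both $\Lambda'=\frac s2\mathbb E\psi''$ and $\Lambda''=\frac{s^2}4\mathbb E\psi^{(4)}$ are $O(s^2)$. By (14),
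$$\mathbb E_\tau\Psi_x=d\Lambda(1)+O\big(s^2(1+y^2)\big).\tag{15}$$

**Variance.** Write $\psi(t)=t^4/12+\psi_6(t)$, where $|\psi_6'(t)|\le C|t|^5$ and $|\psi_6''(t)|\le Ct^4$.

Let $H=\sum_a\psi_6(\sqrt sX_a)$. Orthonormality gives $\mathbb E|\nabla_\tau H|^2\le Cs^6d$. Moreover, $|D_iH-\partial_iH|\le Cs^3\sum_ae_{ai}^2(1+X_a^4)$. The Poincaré inequality yields $\operatorname{Var}H\le Cs^6d$.

The degree-four part of $\sum_aX_a^4$ has variance at most
$$24\,|\bar x|_\infty^8\Big|\sum_ae_a^{\otimes4}\Big|^2=24\,|\bar x|_\infty^8\,d .$$
For $i\ne j$, its coefficient of $\tau_i\tau_j$ is
$$\bar x_i\bar x_j\sum_ae_{ai}e_{aj}\big(12\nu_a-8e_{ai}^2\bar x_i^2-8e_{aj}^2\bar x_j^2\big)=12\,\bar x_i\bar x_j\sum_a(\nu_a-1)e_{ai}e_{aj}+O(1/d).$$
By (14), the degree-two part has variance $O(1+y^2)$. Set $\varrho=s^2\sqrt d\to0$. We conclude that
$$\operatorname{Var}\Psi_x\le C\varrho^2\ \text{ for all }x,\qquad\operatorname{Var}\Psi_x\le(1+o(1))\frac{\varrho^2}6\ \text{ uniformly for bounded }y.\tag{16}$$

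**Exponential moment.** Talagrand's convex distance inequality [Tal95] states that, for $\mathcal E\subset\{\pm1\}^d$,
$$\mathbb P(\mathcal E)\;\mathbb P\big(\operatorname{dist}(\tau,\operatorname{conv}\mathcal E)\ge\lambda\big)\le e^{-\lambda^2/16}.$$
The function $\Psi_x$ is convex, and $\mathbb E|\nabla\Psi_x|^2\le C\varrho^2$. Put $Y=\mathbb E_\tau\Psi_x-\Psi_x$. For a large constant $C_1$, both $Y\le C_1\varrho$ and $|\nabla\Psi_x|\le C_1\varrho$ hold with probability at least $1/2$. By convexity, every such point is at distance at least $\lambda$ from the convex hull of $\{Y\ge C_1\varrho(1+\lambda)\}$. Hence
$$\mathbb P\big(Y\ge C_1\varrho(1+\lambda)\big)\le2e^{-\lambda^2/16}.$$
Using $e^Y\le1+Y+Y^2/2+Y_+^3e^Y/6$, we get
$$\log\mathbb E_\tau e^Y\le\tfrac12\operatorname{Var}\Psi_x+C\varrho^3.\tag{17}$$

**Conclusion.** Let $K=bd/2-Nd\Lambda(1)$. We have $Ns^2\to0$, $N\varrho^2\to b^4/\kappa^3$ and $N\varrho^3\to0$. By (15)–(17), $\mathbb E_\tau e^{F(x)-K}$ is bounded uniformly in $x$. For bounded $y$, it is at most $\exp(-by^2/2+b^4/(12\kappa^3)+o(1))$. The central limit theorem and (15) give
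$$\limsup\,\big(\log\mathbb E_\tau Z-K\big)\le-\frac12\log(1+b)+\frac{b^4}{12\kappa^3},\qquad\mathbb E_\tau\mathbb E_qF-K\to-\frac b{2(1+\beta)} .$$
By Jensen's inequality,
$$\max_{\mathcal W_B}L\ge\mathbb E_\tau\mathbb E_qF-\log\mathbb E_\tau Z\ge\Gamma(b)-\frac{b^4}{12\kappa^3}-o(1).$$
Optimizing over $b$ proves (2). ∎

## E Proof of Theorem 3

Every such $p$ is a mixture of product laws $P_\xi$ with means $\tanh\xi_i$, where $\xi$ lies in an affine space of dimension at most $k$. As in [MM15], we use the geometry of hyperplane arrangements.

Suppose $k=o(d)$ and fix $\eta\in(0,1/4)$. Give $\xi$ the pattern $\tau_i=\operatorname{sign}(\xi_i)\,\mathbf 1\{|\tanh\xi_i|>\eta\}$. The pattern is constant on each face of an arrangement of $2d$ hyperplanes. So there are at most $\sum_{j\le k}2^j\binom{2d}j=e^{o(d)}$ patterns.

Call a pattern heavy if $|\tau|_1\ge\eta d$. Let $\mathcal E$ be the union, over the heavy patterns that occur, of the events $\{\tau\cdot x\ge\eta|\tau|_1/2\}$. Hoeffding's inequality gives $u(\mathcal E)\le e^{o(d)-\eta^3d/8}$. It also gives $P_\xi(\mathcal E^c)\le e^{-\eta^3d/8}$ whenever $\xi$ has a heavy pattern.

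For any other $\xi$, the variable $y$ is a sum of independent terms of size $d^{-1/2}$, with variance at least $1-2\eta$. The Berry–Esseen theorem gives, uniformly in such $\xi$,
$$\mathbb E_{P_\xi}g(y)\le\sqrt{\frac{1+\beta}{1+\beta(1-2\eta)}}+o(1)=1+O(\eta)+o(1).$$
The density $q/u$ is bounded, and $\|(\log(p/u))_+\|_2^2\le2$. Using $\log t\le t-1$ outside $\mathcal E$,
$$\mathbb E_q\log\frac pu\le C\sqrt{u(\mathcal E)}+\mathbb E_p\Big[\frac qu\,\mathbf 1_{\mathcal E^c}\Big]-q(\mathcal E^c)\le O(\eta)+o(1).$$
Letting $\eta\to0$ shows that the supremum tends to zero.

Conversely, suppose $k\ge\kappa d$ along a subsequence, with $0<\kappa\le1$. We use the large-weight representation of pairwise interactions (see [MR17]). As $K\to\infty$,
$$f\Big(Kx_i+\sum_{j\ne i}J_{ij}x_j\Big)-K+\log2\to x_i\sum_{j\ne i}J_{ij}x_j .$$
Hence $k$ units approximate any pairwise model on $\lfloor\kappa d\rfloor$ coordinates arbitrarily well. Let $y_1$ be the restriction of $v\cdot x$ to those coordinates, normalized to have variance one under $u$. By (1), $\mathbb E_qy_1^2\to1-\kappa\delta$. The law $p\propto u\,e^{-by_1^2/2}$ therefore has limiting gain
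$$\tfrac12\log(1+b)-\tfrac b2(1-\kappa\delta),$$
which is positive for small $b>0$. ∎
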